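# Mercer's Theorem, Sampling, and Random Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel does not determine the eigenfunctions of a multiple Mercer eigenvalue, and kernel PCA leaves the choice to the sample. We identify this choice for uniform samples on $S^{n-1}$, $n\ge3$, and dot-product kernels with strictly decreasing spectrum. If the sample is large enough in terms of the spectral gaps, every sample eigenfunction of high order $k$ is close in $L^2$ to a uniformly distributed spherical harmonic. It obeys Berry's random wave law, and its supremum is at least $c\sqrt{\log k}$. For the Gaussian kernel and $m$ points, this covers all large ranks up to $m^{1-\varepsilon}$. A large-sample version of the $L^2$ statement holds for a general class of eigenspaces, including those of a fixed polynomial kernel on a high-dimensional hypercube.

## 1 Introduction

Mercer's theorem turns a kernel and a measure into the feature map $x\mapsto(\sqrt{\lambda_j}\phi_j(x))_j$. Minh, Niyogi and Yao [16] computed this map on the sphere and the hypercube and raised two issues. The eigenvalues are multiple, so the map is far from unique. Moreover, many error estimates assume $\sup_j\|\phi_j\|_\infty<\infty$, and their Theorem 5 asserts that this fails on $S^{n-1}$, $n\ge3$, for dot-product kernels of infinite rank.

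The two issues are linked. The proof in [16] applies to the standard basis of spherical harmonics and its rotations, but not to every orthonormal basis. Indeed, He, Wang, Zhang and Zhu [10] have constructed uniformly bounded bases for all $n\ge4$, see also [7]. For $n=3$ their existence is an open question of Toth and Zelditch [22]. So the answer can depend on the basis.

In practice the basis is chosen by the data: one diagonalizes a Gram matrix, and sampling noise splits each multiple eigenvalue. The eigenspaces are known to converge [20], [13], and the splitting is governed by a Gaussian matrix [8], [14]. Delocalization of Gram eigenvectors is used in [17] to obtain entrywise error bounds. To our knowledge, the distribution of the individual eigenfunctions inside a large eigenspace has not been determined. This paper establishes the following.

1. **The sample chooses uniformly.** Consider uniform samples on $S^{n-1}$, $n\ge3$, a dot-product kernel with strictly decreasing spectrum, and the sample size condition (2). Fix any property enjoyed by half of the unit harmonics of a high order $k$. With high probability, *all* sample eigenfunctions of order $k$ have this property up to a small $L^2$ error (Theorem 2). For the Gaussian kernel this reaches rank $m^{1-\varepsilon}$, out of $m$ in total. Theorem 1 is a version for general regular eigenspaces as $m\to\infty$.

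2. **The conclusion of [16, Theorem 5] holds for the eigenfunctions one computes.** Under the same assumptions, each of them has supremum at least $c\sqrt{\log k}$ (Section 3). Each also has the local statistics of Berry's random wave [4] (Section 4).

3. **The mechanism is not rotation invariance.** For $n\ge4$ the Gaussian matrix that splits the eigenvalue has far fewer independent parameters than entries. Section 5 shows that all its almost eigenvectors are nevertheless typical vectors of the eigenspace.

**Notation:** Functions are real, $\mu$ is a probability measure, and $\|\cdot\|_p$ is the norm of $L^p_\mu$. An unmarked norm is the $L^2_\mu$ norm or the operator norm. The trace and Hilbert–Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. For a subspace $H\subset L^2_\mu$ of dimension $N$, we write $P$ for the projection onto $H$, $Z(x,t)=z_x(t)$ for its kernel, and $\mathbb S(H)$ for the unit sphere of $H$. A Borel set $\mathcal A\subset\mathbb S(H)$ is *large* if its uniform probability is at least $1/2$.

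## 2 Sample Eigenfunctions

Let $K$ be a continuous positive definite kernel on a compact metric space $X$. Let $\mu$ have full support, and let $x_1,\dots,x_m$ be independent with law $\mu$. The integral operator and its sample version are

$$L_Kf=\int K(\cdot,t)f(t)\,d\mu(t),\qquad L_mf=\frac1m\sum_{i=1}^mK(\cdot,x_i)f(x_i).$$

The eigenfunctions of $L_m$ with positive eigenvalue are the Nyström extensions of the eigenvectors of the Gram matrix.

**Definition 1.** *List the eigenvalues of both operators in decreasing order, with multiplicity. Suppose that $\lambda>0$ occupies the ranks $j+1,\dots,j+N$ for $L_K$. A **sample eigenfunction attached to $\lambda$** is an eigenfunction $f$ of $L_m$, with $\|f\|=1$, whose eigenvalue has one of these ranks.*

**Definition 2.** *Let $H$ be an $N$-dimensional space of bounded functions, and put*

$$G\varphi(x)=\frac1N\int Z(x,t)^2\varphi(t)\,d\mu(t).$$

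*For $A\ge1$ and an integer $q\ge2$, we call $H$ **$(A,q)$-regular** if*

- *(R1) $Z(x,x)=N$ for all $x$;*
- *(R2) $\|G\varphi\|_\infty\le A\|\varphi\|_q$ for all $\varphi$;*
- *(R3) $\langle\varphi,G\varphi\rangle\le(1-1/A)\|\varphi\|^2$ whenever $\int\varphi\,d\mu=0$.*

By (R1), $G$ is a Markov operator. The other two conditions say that it smooths and has a spectral gap.

**Theorem 1.** *Given $A,q$ and $\delta>0$, there is $N_0$ with the following property. Let $\lambda>0$ be an eigenvalue of $L_K$ whose eigenspace $H$ is $(A,q)$-regular, of dimension $N\ge N_0$. Then for every large $\mathcal A\subset\mathbb S(H)$,*

$$\liminf_{m\to\infty}\ \mathbb P\big(\operatorname{dist}(f,\mathcal A)<\delta\text{ for every sample eigenfunction }f\text{ attached to }\lambda\big)\ge1-N^{-3}.$$

### 2.1 The Sphere $S^{n-1}$

Let $n\ge3$ and let $\mu$ be uniform. Let $\mathcal Y_k$ be the space of spherical harmonics of order $k$, of dimension $N_k\asymp k^{n-2}$. Its kernel is $N_kP_k(\langle x,t\rangle)$, where $P_k$ is the Legendre polynomial in dimension $n$.

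**Proposition 1.** *The spaces $\mathcal Y_k$, $k\ge1$, are $(A,n)$-regular, with $A$ depending only on $n$.*

A kernel depending only on $\langle x,t\rangle$ acts on $\mathcal Y_k$ by a scalar $\lambda_k$. We assume $\lambda_0>\lambda_1>\dots>0$, the strict form of the smoothing property in [16, Section 5]. Sample eigenfunctions attached to $\lambda_k$ are said to have *order $k$*. Put

$$\kappa_k=1+\max_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|},\qquad r_k=\kappa_kN_k+\sum_{j\ne k}\frac{N_j\lambda_j}{|\lambda_j-\lambda_k|}.\tag{1}$$

The number $r_k$ is essentially the relative rank of Jirak and Wahl [13].

**Theorem 2.** *Let $n\ge3$ and $a,\delta\in(0,1)$. There is $k_0=k_0(n,a,\delta)$ such that the following holds for every dot-product kernel on $S^{n-1}$ with strictly decreasing positive spectrum. Let $k\ge k_0$, let $\mathcal A\subset\mathbb S(\mathcal Y_k)$ be large, and draw $m$ uniform points, where*

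$$\kappa_kr_k\le m^{1-a}.\tag{2}$$

*Then with probability at least $1-k^{-2}$, every sample eigenfunction $f$ of order $k$ satisfies*

$$\operatorname{dist}(f,\mathcal A)<\delta,\qquad \operatorname{dist}(f,\mathcal Y_k)\le4m^{-a/4}.$$

The failure probabilities are summable, so the theorem applies to all admissible large orders at once.

*Example 1 (Gaussian kernel).* Let $K(x,t)=\exp(-|x-t|^2/\sigma^2)$ with $\sigma>0$ fixed. By [16], $\lambda_k$ is proportional to $I_{k+n/2-1}(2/\sigma^2)$, and $\lambda_k/\lambda_{k+1}>(k+n/2)\sigma^2$. The spectrum decreases strictly, by the classical inequality $I_{\nu+1}<I_\nu$. For large $k$ we get $\kappa_k\le3$ and $r_k\asymp k^{n-1}$. The eigenfunctions of order $k$ also have rank $\asymp k^{n-1}$. Thus Theorem 2 covers all sufficiently large ranks up to $m^{1-\varepsilon}$.

*Example 2 (splines).* Let $\lambda_0=1$ and $\lambda_k=[k(k+n-2)]^{-s}$, with $s>(n-1)/2$. Then $\kappa_k=O(k)$ and $r_k=O(k^{n-1}\log k)$. The theorem covers large orders $k\le m^{1/n-\varepsilon}$.

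### 2.2 The Hypercube $\{-1,1\}^n$

*Example 3.* Let $K(x,t)=(1+\langle x,t\rangle)^d$, with $\mu$ uniform, $d\ge1$ fixed and $n$ large. By [16, Theorem 4], an eigenspace with $\lambda>0$ is spanned by all multilinear monomials of certain degrees at most $d$. So (R1) holds.

Bonami's inequality $\|z_x\|_4^4\le9^dN^2$ gives (R2) with $q=2$ and $A=3^d$. The operator $G$ acts on degree $j$ by a scalar $s_j$, with $\sum_j\binom njs_j^2\le9^d$ and $s_j=0$ for $j>2d$. This gives (R3).

Theorem 1 therefore applies to each such eigenspace other than the constants. The monomials form a basis of modulus one, but kernel PCA selects typical combinations of them.

## 3 Unboundedness of Sample Eigenfunctions

**Theorem 3.** *Let $n\ge3$ and $a\in(0,1)$. There are $c>0$ and $k_0$, depending only on $n$ and $a$, with the following property. For a kernel and a sample as in Theorem 2, with $k\ge k_0$ and (2), with probability at least $1-k^{-2}$ every sample eigenfunction of order $k$ satisfies*

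$$\|f\|_\infty\ge c\sqrt{\log k}.$$

*Remark 1.* The order $\sqrt{\log k}$ is that of a random spherical harmonic [6]. We do not prove a matching upper bound for sample eigenfunctions. Theorem 3 also leaves open whether $S^2$ has some other, uniformly bounded, eigenbasis.

## 4 Feature Maps and Random Waves

The coordinates of the kernel PCA feature map are multiples of sample eigenfunctions. In this section the kernel and the sample are as in Theorem 2, $k\to\infty$, and $m=m(k)$ satisfies (2) with $a$ fixed.

**Corollary 1.** *Select a sample eigenfunction $f_k$ of order $k$ by any measurable rule. Then $f_k$ can be coupled with a uniformly distributed $Y_k\in\mathbb S(\mathcal Y_k)$ so that $\|f_k-Y_k\|\to0$ in probability.*

*Proof.* Let $F\subset L^2_\mu$ be closed, with open $\delta$-neighborhood $F^\delta$. If $\mathbb P(Y_k\in F^\delta)\ge1/2$, then $\mathbb P(Y_k\in F^{2\delta})\ge1-\delta$ for large $k$, by concentration of measure. Otherwise $\mathbb S(\mathcal Y_k)\setminus F^\delta$ is large, and Theorem 2 gives $\mathbb P(f_k\in F)\le k^{-2}$. So the Prokhorov distance between the two laws tends to zero, and Strassen's theorem gives the coupling. □

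Berry's wave is the centered Gaussian field $\Psi$ on $\mathbb R^{n-1}$ whose covariance at $p,p'$ is the average of $\cos\langle p-p',\omega\rangle$ over $\omega\in S^{n-2}$. We use the local formulation of his conjecture from [1], [11]. Fix $o\in S^{n-1}$ and identify its tangent space with $\mathbb R^{n-1}$.

**Corollary 2.** *Let $p_1,\dots,p_s\in\mathbb R^{n-1}$, put $o_i=\exp_o(p_i/k)$, and let $F:\mathbb R^s\to\mathbb R$ be bounded and Lipschitz. Then*

$$\int_{SO(n)}F\big(f(Ro_1),\dots,f(Ro_s)\big)\,dR\ \longrightarrow\ \mathbb E\,F\big(\Psi(p_1),\dots,\Psi(p_s)\big)$$

*in probability, uniformly over all sample eigenfunctions $f$ of order $k$.*

*Proof.* The left side is a Lipschitz function of $f\in L^2_\mu$, with a constant independent of $k$. By the Mehler–Heine formula [21], $P_k(\langle o_i,o_j\rangle)$ tends to the covariance of $\Psi$. Hence the mean of the left side over $\mathbb S(\mathcal Y_k)$ tends to the right side. By concentration, the set where it is within $\delta$ of its mean is eventually large. Apply Theorem 2 to this set. □

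*Remark 2.* These results describe each eigenfunction separately. They do not give the joint law of a whole basis, or a rate in $\delta$.

## 5 White Noise on an Eigenspace

For a function $\varphi$, define an operator on $H$ by

$$T(\varphi)u=P(\varphi u),\qquad\text{that is,}\qquad T(\varphi)=\int\varphi(x)\,z_x\otimes z_x\,d\mu(x).$$

Let $\xi$ be white noise on $L^2_\mu$, and put

$$M=\frac{T(\xi)}{\sqrt N},\qquad \widehat M_m=\frac1{\sqrt{mN}}\sum_{i=1}^m(z_{x_i}\otimes z_{x_i}-I).\tag{3}$$

Only the projection of $\xi$ onto the span of the products $uv$, $u,v\in H$, enters $M$. This projection is a finite-dimensional standard Gaussian vector. The preceding theorems rest on the following result.

**Theorem 4.** *Given $A,q$ and $\delta>0$, there is $N_0$ such that the following holds. Let $H$ be $(A,q)$-regular with $N\ge N_0$, and let $\mathcal A\subset\mathbb S(H)$ be large. With probability at least $1-N^{-3}$, every $u\in\mathbb S(H)$ such that*

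$$\|(M-E)u\|\le1/\log N\quad\text{for some }E\in\mathbb R$$

*satisfies $\operatorname{dist}(u,\mathcal A)<\delta$.*

*Remark 3.* For $H=\mathcal Y_k$, the matrix $M$ has about $k^{2n-4}$ entries but depends on only $O(k^{n-1})$ Gaussian variables. The closest earlier result we know is due to Backhausz and Szegedy [2], extended in [9]. They show that almost eigenvectors of random regular graphs are locally Gaussian waves, with a variance in $[0,1]$.

We follow their plan of counting almost eigenvectors, by a different method. We first exclude any loss of variance, using Chebyshev polynomials in the spirit of Brooks and Lindenstrauss [5]. We then count by a Gaussian integral that is log-convex in $E^2$, which reduces every energy to $E=0$ and $E=2$.

## A Proofs of Results

### A.1 Preliminaries

We use Gaussian and spherical concentration and Sudakov's inequality [15], and Wick products [12]. We also use the following facts about real symmetric random matrices.

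**(T1)** [19, §9.8], [23, Theorem 4.1.1]. If $X$ is centered Gaussian of size $N$, then
$$\mathbb E\operatorname{tr}X^{2p}\le C_p\operatorname{tr}(\mathbb EX^2)^p,\qquad\mathbb P(\|X\|>t)\le2Ne^{-t^2/(2\|\mathbb EX^2\|)}.$$

**(T2)** [23, Theorem 7.3.1]. Let $X_i$ be independent and centered, with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq V$. Put $v=\|V\|$. For $t\ge\sqrt v+L/3$,
$$\mathbb P\Big(\Big\|\sum X_i\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$
The bound is dimension-free, so it extends to Hilbert–Schmidt operators by truncation.

**(T3)** [18, Theorem 4.2], with Jensen's inequality. Let $X$ be a bounded function of independent variables, and obtain $X^i$ by resampling the $i$-th variable. Then
$$\mathbb E\operatorname{tr}(X-\mathbb EX)^{2p}\le C_p\,\mathbb E\operatorname{tr}\Big(\sum_i(X-X^i)^2\Big)^p.$$

**(T4)** [3, Corollary 2.2, Lemma 2.5, Theorem 2.10(a)]. Let $X$ be centered Gaussian of size $N$, with $\mathbb EX^2\preceq I$. Put $v^2=\sup\{\mathbb E(\operatorname{tr}XB)^2:\|B\|_{\rm HS}\le1\}$. Then
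$$\mathbb P\big(\|X\|>2+C\sqrt v\,(\log N)^{3/4}+Cvt\big)\le e^{-t^2}.$$
If $N\to\infty$, $v\to0$ and $\|\mathbb EX^2-I\|\to0$, the expected spectral moments tend to those of the semicircle law on $[-2,2]$.

For a regular space $H$, the definitions give $\|u\|_\infty\le\sqrt N\|u\|$ on $H$, and

$$\|T(\varphi)\|_{\rm tr}\le N\|\varphi\|_1,\qquad\|T(\varphi)\|_{\rm HS}^2=N\langle\varphi,G\varphi\rangle,\tag{4}$$

$$\|G(h^2)\|_\infty\le A\|h\|_\infty^{2-2/q}\|h\|^{2/q}.\tag{5}$$

In particular $0\preceq G\preceq I$. Let $Q_t$ be the spectral projection of $G$ onto its eigenvalues greater than $t$.

**Lemma 1.** *We have $\operatorname{tr}G^{2q}\le A^{2q}$, and hence $\operatorname{rank}Q_t\le(A/t)^{2q}$. A normalized eigenfunction $e$ of $G$ with eigenvalue greater than $t$ satisfies $\|e\|_\infty\le(A/t)^{q/2}$.*

*Proof.* By (R2), duality and interpolation, $G$ maps $L^p$ to $L^{\tilde p}$ with norm at most $A$ whenever $1\le p\le q$ and $1/\tilde p=1/p-1/q$. So the kernel of $G^q$ is bounded by $A^q$, which gives the trace bound. Also $t\|e\|_\infty\le A\|e\|_q\le A\|e\|_\infty^{1-2/q}$. □

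*Proof (**of Proposition 1**).* Condition (R1) is the addition theorem. By [21, Theorem 7.32.2],
$$|P_k(\cos\alpha)|\le C(k\sin\alpha)^{-(n-2)/2}.$$
So the kernel $N_kP_k^2$ of $G$ is at most $C(\sin\alpha)^{-(n-2)}$. This function lies in $L_\mu^{n/(n-1)}$, which gives (R2).

The same bound shows that the probability measure $N_kP_k^2\,d\mu$ gives mass at least $1/2$ to a set $\{|\cos\alpha|\le t_0\}$, where $t_0<1$ is independent of $k$. On this set $\sup_{j\ge1}|P_j|<1$, because each $|P_j|$ is less than $1$ there and $P_j\to0$ uniformly. By the Funk–Hecke formula, $G$ acts on $\mathcal Y_j$ by the scalar $\int P_j\,N_kP_k^2\,d\mu$. This gives (R3). □

### A.2 Proof of Theorem 4: No Mass on Small Sets

In A.2 and A.3, $N$ is large, and constants depend only on $A,q$ unless indicated. Put $\theta=1/(2q)$ and define a norm by

$$\beta(y)=\sup_{u\in\mathbb S(H)}\|uy\|=\|T(y^2)\|^{1/2}.$$

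**Lemma 2.** *Let $y$ be centered Gaussian in $H$, with covariance at most $(w/N)I$. Put $v=\sup_x\mathbb Ey(x)^2$, so that $v\le w$. Then $\mathbb E\beta(y)^2\le C\sqrt{vw}$.*

*Proof.* Let $y'$ be an independent copy of $y$. Since $(y\pm y')/\sqrt2$ are again independent copies,
$$\mathbb E\beta(y)^2\le v+\mathbb E\|T(y^2-y'^2)\|=v+2\,\mathbb E\|T(yy')\|.$$

Write $y'=\sum g_ae_a$, with orthogonal $e_a$ and independent standard normal $g_a$. Regard functions as multiplication operators, and put $R=\sum_ae_aPe_a$. Then $0\preceq R\preceq vI$ and $R\preceq wG$. So Lemma 1 gives $\operatorname{tr}R^{4q}\le C(vw)^{2q}$.

Given $y$, the matrix $T(yy')$ is Gaussian with second moment $PyRyP$, and
$$\operatorname{tr}(PyRyP)^{4q}\le\beta(y)^{8q}\operatorname{tr}R^{4q}.$$
By (T1), $\mathbb E\beta(y)^2\le v+C(vw)^{1/4}\,\mathbb E\beta(y)$. The claim follows. □

**Lemma 3.** *Let $\|h\|\le1$, $\|h\|_\infty\le B$, $|E|\le2$, and let $J$ be an integer with $4\le J\le(\log\log N)^3$. With probability at least $1/2$ there is $y\in H$ such that*

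$$\|(M-E)y-Ph\|\le CJ^{-1/2},\qquad\|y\|\le CJ^{3/2},\qquad\beta(y)\le J^{CJ}B^{1-\theta}.\tag{6}$$

*Proof.* Let $(w_a)$ be an orthonormal basis of the span of all $uv$ and $hu$, with $u,v\in H$. Put $g_a=\xi(w_a)$ and $M_af=N^{-1/2}P(w_af)$. Then $M=\sum g_aM_a$ on $H$, and the same formula defines $Mh$. For $f\in H$ or $f=h$, the vector $Mf$ is Gaussian with covariance $T(f^2)/N$. Its pointwise variance is $G(f^2)$, and $\mathbb E\|Mf\|^2=\|f\|^2$.

Define $y_0=Ph$ and the Wick powers
$$y_i=\sum_{a_1,\dots,a_i}{:}g_{a_1}\cdots g_{a_i}{:}\ M_{a_1}\cdots M_{a_i}h,\qquad 1\le i\le J+1.$$

*Decoupling.* Realize $g$ as $i^{-1/2}(g^{(1)}+\dots+g^{(i)})$ with independent copies $g^{(j)}$. Then
$${:}g_{a_1}\cdots g_{a_i}{:}=i^{i/2}\,\mathbb E\big[g^{(1)}_{a_1}\cdots g^{(i)}_{a_i}\,\big|\,g\big].$$
So, in any norm, the second moment of a Wick polynomial of degree $i$ is at most $i^i$ times that of its decoupled version. For $y_i$ this version is $M^{(1)}\cdots M^{(i)}h$.

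Apply Lemma 2 to $M^{(i)}h$, with $w=B^2$ and with $v\le AB^{2-2/q}$ from (5). Apply it to each later factor with $w=\beta(f)^2$, where $f$ is the preceding vector. This yields
$$\mathbb E\beta(y_i)^2\le(Ci)^iB^{2-2\theta}.\tag{7}$$

*A recurrence.* For an operator $O$ on $H$, and $f\in H$ or $f=h$, Parseval's identity gives
$$\sum_aM_aOM_af=P(bf),\qquad b(x)=\langle Oz_x,z_x\rangle/N.$$
Multiply $y_i$ by $M$ and use Wick's product rule. The contraction with the first index has $O=I$ and $b=1$. Hence
$$My_i=y_{i+1}+y_{i-1}+e_i\qquad(i\ge1),\tag{8}$$
where $e_i$ lies in the chaos of order $i-1$ and collects the contractions with the indices $j=2,\dots,i$.

The decoupled version of the $j$-th contraction is $P(bf)$, where $O=M^{(1)}\cdots M^{(j-1)}$, the vector $f$ is independent of $O$, and $\mathbb E\|f\|^2\le1$. Write $Oz_x=M^{(1)}\zeta$, so that $\mathbb E\|\zeta\|^2=N$. By (5),
$$\mathbb Eb(x)^2=N^{-2}\,\mathbb E\,G(\zeta^2)(x)\le AN^{-1/q}.$$
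Thus $\mathbb E\|e_i\|^2\le Ai^{i+2}N^{-1/q}$. By (8), the symmetry of $M$ and the orthogonality of the chaoses,
$$\mathbb E\|y_{i+1}\|^2=\mathbb E\langle y_i,My_{i+1}\rangle=\mathbb E\|y_i\|^2+\mathbb E\langle y_i,e_{i+1}\rangle.$$
Since $J^{CJ}=N^{o(1)}$, we obtain $\mathbb E\|y_i\|^2\le2$ for $i\le J$.

*The vector $y$.* Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $U_i$ be the Chebyshev polynomial of the second kind evaluated at $E/2$, with $U_{-1}=0$. Put $\chi_i=\chi(i/J)$, $c_i=\chi_iU_{i-1}$ and $y=\sum_{i\ge1}c_iy_i$. By (8),
$$(M-E)y-Ph=\sum_{i=1}^J(c_{i-1}+c_{i+1}-Ec_i)y_i+\sum_ic_ie_i.$$
The coefficient of $y_i$ equals
$$(\chi_{i+1}-\chi_i)(U_i-U_{i-2})+(\chi_{i+1}-2\chi_i+\chi_{i-1})U_{i-2}.$$
It is $O(1/J)$, since $|U_i-U_{i-2}|\le2$ and $|U_i|\le i+1$. Orthogonality of the chaoses, (7) and Markov's inequality now give (6). □

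**Proposition 2.** *There is a function $\omega(L)\to0$ as $L\to\infty$, depending only on $A,q$, such that with probability at least $1-N^{-4}$ the following holds. Every $u\in\mathbb S(H)$ with $\|(M-E)u\|\le3/\log N$ for some $|E|\le2$ belongs to*
$$\mathcal U_0=\Big\{u\in\mathbb S(H):\int(u^2-L)_+\,d\mu\le\omega(L)\text{ for all }L>0\Big\}.$$

*Proof.* Let $L_l=\exp((1+\theta/4)^l)$. It suffices to prove
$$\int_{\{L_l<|u|\le L_{l+1}\}}u^2\,d\mu\le C/l^2\qquad(l\ge l_0),\tag{9}$$
where $l_0$ is a large constant. Only levels with $L_l\le\sqrt N$ matter, so $l\le C\log\log N$. Fix such a level and put
$$L=L_l,\qquad J=l^2,\qquad B=lL_{l+1},\qquad t=\sqrt N\,L^{-1+\theta/4}.$$

Let $\mathcal F$ consist of the functions $h$ with $\|h\|\le1$, $\|h\|_\infty\le B$ and $\mu(h\ne0)\le L^{-2}$. Let $g$ be standard Gaussian in $H$. Hölder's inequality with exponent $\log L$ gives
$$\mathbb E\sup_{h\in\mathcal F}\langle g,h\rangle\le C\sqrt{N\log L}/L.$$
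By Sudakov's inequality, there is $\mathcal F'\subset\mathcal F$ of size at most $\exp(Cl^2NL^{-2}\log L)$ such that $P\mathcal F'$ is a $1/l$-net of $P\mathcal F$. Take also a grid of mesh $J^{-2}$ in $[-2,2]$.

For $h'\in\mathcal F'$ and $E'$ in the grid, let $\Omega(h',E')$ be the set of noises for which (6) has a solution. It has probability at least $1/2$. So $\xi$ lies within distance $t$ of it, except with probability $e^{-t^2/2}$. For $l\ge l_0$, the number of pairs $(h',E')$ is at most $e^{t^2/4}$. Since $t^2\ge N^{\theta/4}$, we may assume that $\xi$ is this close to every such set, at every level.

Now let $u$ be as in the statement, and let $\eta^2$ be the integral in (9). We may assume $\eta\ge1/l$. Then $h=\eta^{-1}u\,\mathbf 1_{\{L_l<|u|\le L_{l+1}\}}$ belongs to $\mathcal F$, and $\langle u,Ph\rangle=\eta$.

Choose the nearest $h'$ and $E'$. Choose $\xi_0\in\Omega(h',E')$ with $\|\xi-\xi_0\|\le t$, and let $y$ solve (6) for the matrix $M_0=T(\xi_0)/\sqrt N$. Then
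$$|\langle u,(M-M_0)y\rangle|=\frac{|\langle\xi-\xi_0,uy\rangle|}{\sqrt N}\le\frac{t\beta(y)}{\sqrt N}\le J^{CJ}\,l\,L^{-\theta/2}\le\frac1l.$$
The last step holds because $\log L$ grows exponentially in $l$. Also
$$|\langle u,(M-E')y\rangle|\le(3/\log N+J^{-2})\|y\|\le C/l.$$
By (6), $|\langle u,Ph'\rangle|\le C/l$. Hence $\eta\le C/l$, which is (9). □

### A.3 Proof of Theorem 4: Counting Almost Eigenvectors

We first remove a few modes from the noise. Put $\gamma=N^{-1/(20q)}$, $Q=Q_\gamma$ and
$$M^\circ=T((I-Q)\xi)/\sqrt N.$$
By Lemma 1, the range of $Q$ has an orthonormal basis of at most $CN^{1/10}$ functions, each bounded by $CN^{1/40}$. It follows that $\mathbb E(M^\circ)^2\preceq I$ and $\|\mathbb E(M^\circ)^2-I\|=o(1)$. By (4), the map $\xi\mapsto M^\circ$ is $\sqrt\gamma$-Lipschitz in the Hilbert–Schmidt norm. So (T4) applies with $v\le\sqrt\gamma$, and with probability at least $1-N^{-4}$,

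$$\|M-M^\circ\|\le N^{-1/4},\qquad\|M\|\le2+N^{-c}.\tag{10}$$

For $v\in H$, the vector $\sqrt NM^\circ v$ is centered Gaussian with covariance $\Sigma(v)=Pv(I-Q)vP$. The same bounds on $Q$ give

$$\|\Sigma(v)-T(v^2)\|_{\rm tr}\le CN^{1/5}\|v\|^2.\tag{11}$$

Let $b_N$ be the volume of the unit ball of $H$. For compact $\mathcal U\subset\mathbb S(H)$, define
$$\mathcal U^\varepsilon=\{u+w:\ u\in\mathcal U,\ w\in H,\ \|w\|\le\varepsilon^{1/10},\ \|w\|_4\le2/\varepsilon\},$$
$$I_\varepsilon(\mathcal U)=\frac1{b_N}\int_{\mathcal U^\varepsilon}\det(\Sigma(v)+\varepsilon^2)^{-1/2}\,dv.$$

**Lemma 4.** *Fix a sufficiently small $\varepsilon>0$, let $N$ be large in terms of $\varepsilon$, and suppose that $I_\varepsilon(\mathcal U)\le\exp(-\varepsilon^{1/5}N)$. Then the probability that $\|(M^\circ-E)u\|\le\varepsilon$ for some $u\in\mathcal U$ and some $|E|\le2$ is at most $e^{-c(\varepsilon)N}$.*

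*Proof.* Take a grid of mesh at most $\varepsilon$ in $[-2+2\varepsilon,2-2\varepsilon]$ containing the endpoints. It suffices to treat one grid point $E$, with tolerance $3\varepsilon$. Put $p=1-E^2/4$, so that $p\ge\varepsilon$. For any real $E'$, put
$$\Gamma_{E'}=\big(I+\varepsilon^{-2}(M^\circ-E')^2\big)^{-1}.$$

*Spectral estimates.* Let $V(z)$ be the integral of $\log|x-z|$ against the semicircle law. Then $V(E)=1/2-p$ and $V(2+i\varepsilon)\ge V(2)=1/2$. For $0<t\le\varepsilon$, the formula for the Stieltjes transform gives
$$0\le\partial_tV(E+it)\le\tfrac12|(E+it)^2-4|^{1/2}\le C\sqrt p.$$

For a fixed Lipschitz function $F$, the variable $\operatorname{tr}F(M^\circ)$ is $O(\sqrt{N\gamma})$-Lipschitz in $\xi$. By (T4), its mean is $N$ times the semicircle integral of $F$, up to $o(N)$. Gaussian concentration therefore gives
$$\mathbb E\det\Gamma_2^{1/2}\le\varepsilon^Ne^{-N/2+o(N)}.\tag{12}$$
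It also gives, outside an event of probability $e^{-N}$,
$$\det\Gamma_E^{1/2}\ge\varepsilon^Ne^{N(p-1/2-C\varepsilon\sqrt p)},\qquad\operatorname{tr}\Gamma_E\le C\varepsilon\sqrt p\,N.\tag{13}$$

*Upper bound for an integral.* Let $\nu$ be the centered Gaussian measure on $H$ with covariance $I/N$. Put $s^2=\varepsilon^{1/4}p$ and
$$\mathcal Z_{E'}=\int_{s\,\mathcal U^\varepsilon}\exp\Big(-\frac{N\|(M^\circ-E')v\|^2}{2\varepsilon^2}\Big)\,d\nu(v).$$
Averaging over the noise gives
$$\mathbb E\mathcal Z_{E'}=\varepsilon^N\int_{s\,\mathcal U^\varepsilon}\det(\Sigma(v)+\varepsilon^2)^{-1/2}\exp\Big(-\frac{NE'^2}2\big\langle v,(\Sigma(v)+\varepsilon^2)^{-1}v\big\rangle\Big)\,d\nu(v).$$
Since $E^2=4(1-p)$, Hölder's inequality yields
$$\mathbb E\mathcal Z_E\le(\mathbb E\mathcal Z_0)^p(\mathbb E\mathcal Z_2)^{1-p}.$$

Extending the integral to all of $H$ gives $\mathcal Z_2\le\det\Gamma_2^{1/2}$. For $\mathcal Z_0$, bound the density of $\nu$ by $(N/2\pi)^{N/2}\le e^{N/2}/b_N$ and rescale by $s\le1$. This gives $\mathbb E\mathcal Z_0\le\varepsilon^Ne^{N/2}I_\varepsilon(\mathcal U)$. With (12), we obtain
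$$\mathbb E\mathcal Z_E\le\varepsilon^N\exp\big(N(p-\tfrac12-\varepsilon^{1/5}p)+o(N)\big).\tag{14}$$

*Lower bound.* Suppose that (13) holds and that $\|(M^\circ-E)u\|\le3\varepsilon$ for some $u\in\mathcal U$. Let $\nu'$ be the centered Gaussian measure with covariance $\Gamma_E/N$. Then
$$\mathcal Z_E=\det\Gamma_E^{1/2}\cdot\nu'(s\,\mathcal U^\varepsilon).$$
Under $\nu'$ the pointwise variances are at most $1$. So the symmetric set
$$\mathcal D=\{w:\ \|w\|^2\le4\operatorname{tr}\Gamma_E/N,\ \|w\|_4\le2\}$$
has measure at least $1/2$, by Markov's inequality.

For $w\in\mathcal D$ we have $\|w\|^2/s^2\le C\varepsilon^{1/4}$, and also $s\ge\varepsilon$. Hence $su+\mathcal D\subset s\,\mathcal U^\varepsilon$. By the symmetry of $\mathcal D$,
$$\nu'(su+\mathcal D)\ge\nu'(\mathcal D)\,e^{-Ns^2\langle u,\Gamma_E^{-1}u\rangle/2}\ge\tfrac12e^{-5Ns^2}.$$
Since $\varepsilon\sqrt p\le\sqrt\varepsilon\,p$, it follows that
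$$\mathcal Z_E\ge\tfrac12\varepsilon^N\exp\big(N(p-\tfrac12-C\varepsilon^{1/4}p)\big).$$
For small $\varepsilon$ we have $C\varepsilon^{1/4}\le\varepsilon^{1/5}/2$. Compare with (14) and apply Markov's inequality. □

**Lemma 5.** *For bounded $\rho\ge0$ and $0<\tau\le1$,*
$$\log\det(T(\rho)+\tau)+\log\det T\Big(\frac1{\rho+\tau}\Big)\ge\frac N{2A}\operatorname{Var}_\mu\Big(\frac1{1+\rho}\Big).$$

*Proof.* For concave $F$, Jensen's inequality in an eigenbasis and (R1) give the Berezin–Lieb inequality
$$\operatorname{tr}F(T(\varphi))\ge N\int F(\varphi)\,d\mu.$$
Apply it to $F=\log$ and $\varphi=1/(\rho+\tau)$. Apply it also to the concave function $F(x)=\log(x+\tau)+\frac1{2(1+x)}$ and $\varphi=\rho$. With $w=1+\rho$ and $O=T(w)^{-1}$, the left side of the lemma is then at least $\frac12(\operatorname{tr}T(1/w)-\operatorname{tr}O)$. Since $w\ge1$,
$$\operatorname{tr}T(1/w)-\operatorname{tr}O=\|w^{-1/2}P-w^{1/2}OP\|_{\rm HS}^2\ge\|w^{-1}P-OP\|_{\rm HS}^2\ge\|(I-P)w^{-1}P\|_{\rm HS}^2.$$
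By (4), the last expression equals $N\langle w^{-1},(I-G)w^{-1}\rangle$. Now use (R3). □

**Lemma 6.** *Let $\eta>0$ and $\mathcal U_1=\{u\in\mathcal U_0:\|T(u^2)-I\|_{\rm tr}\ge\eta N\}$. If $\varepsilon$ is small in terms of $\eta$, then $I_\varepsilon(\mathcal U_1)\le\exp(-\varepsilon^{1/5}N)$ for large $N$.*

*Proof.* We will choose $t>0$ small after $\varepsilon$. The functions $v^2$, $v\in\mathcal U_0^\varepsilon$, are uniformly integrable, uniformly in $N$. Choose $L$ with $\int(v^2-L)_+\,d\mu\le t$ for all of them.

Let $Q'=Q_{t^2/L^2}$. By Lemma 1, its rank and the suprema of its normalized eigenfunctions are bounded independently of $N$. Their level sets give a partition of $X$ into boundedly many cells, on each of which every such eigenfunction oscillates by at most $t/(L\sqrt{\operatorname{rank}Q'})$. Let $\Pi$ denote averaging over the cells, and put $\rho_v=\Pi(v^2)$.

For $\psi=(I-\Pi)\min(v^2,L)$ we have $\|\psi\|\le L$ and $\|Q'\psi\|\le t$. So $\langle\psi,G\psi\rangle\le2t^2$. By (4) and the inequality $\|\cdot\|_{\rm tr}\le\sqrt N\|\cdot\|_{\rm HS}$,
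$$\|T(v^2)-T(\rho_v)\|_{\rm tr}\le4tN.\tag{15}$$

Round $\rho_v$ up to a multiple of $t$ on each cell, and classify $v\in\mathcal U_1^\varepsilon$ by the resulting function $\rho$. Since $\rho_v\le4N$, there are $e^{o(N)}$ classes. The class of $\rho$ lies in the ellipsoid $\int v^2/(\rho+\varepsilon^2)\,d\mu\le1$, whose volume is
$$b_N\det T\big(1/(\rho+\varepsilon^2)\big)^{-1/2}.$$
On this class, $\|\Sigma(v)-T(\rho)\|_{\rm tr}\le6tN$ by (11) and (15). By Lemma 5, its contribution to $I_\varepsilon(\mathcal U_1)$ is at most
$$\exp\Big(\frac{3tN}{\varepsilon^2}-\frac N{4A}\operatorname{Var}_\mu\frac1{1+\rho}\Big).\tag{16}$$

It remains to bound the variance below independently of $\varepsilon$. Write $v=u+w$ with $u\in\mathcal U_1$. For $t\le\eta/8$, (4) and (15) give $\|\rho_u-1\|_1\ge\eta/2$. The function $\rho_u$ has mean $1$ and, by Jensen's inequality, is uniformly integrable with modulus $\omega$. It follows that
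$$\operatorname{Var}_\mu\frac1{1+\rho_u}\ge c_1(\eta)>0.$$
Indeed, otherwise a sequence of such functions would converge in distribution to a constant. By uniform integrability the constant would be $1$, and the $L^1$ distance to $1$ would tend to zero.

Finally, $\|\rho-\rho_u\|_1\le3\varepsilon^{1/10}+t$. So the variance in (16) is at least $c_1/2$ for small $\varepsilon$ and $t$. Choose $\varepsilon$ small, then $t$ small, and sum over the classes. □

*Proof (**of Theorem 4**).* For a small $\eta>0$, put
$$\mathcal U_2=\{u\in\mathbb S(H):\ \|T(u^2)-I\|_{\rm tr}\le\eta N,\ \operatorname{dist}(u,\mathcal A)\ge\delta\}.$$
Let $v\in\mathcal U_2^\eta$. By (4) and (11), $\|\Sigma(v)-I\|_{\rm tr}\le5\eta^{1/10}N$. Since $\log(x+\eta^2)\ge-4\log(1/\eta)\,|x-1|$ for $x\ge0$,
$$\det(\Sigma(v)+\eta^2)^{-1/2}\le\exp\big(10\,\eta^{1/10}\log(1/\eta)\,N\big).$$
Also $\|v\|\le1+\eta^{1/10}$ and $\operatorname{dist}(v/\|v\|,\mathcal A)\ge\delta/2$. By concentration on the sphere, the volume of $\mathcal U_2^\eta$ is at most $2b_N(1+\eta^{1/10})^Ne^{-c\delta^2N}$. So we can fix $\eta=\eta(\delta)$ such that $I_\eta(\mathcal U_2)\le\exp(-\eta^{1/5}N)$ for large $N$.

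On the event (10), a vector $u$ as in the theorem satisfies $\|(M-E')u\|\le3/\log N$ for some $|E'|\le2$, and $\|(M^\circ-E')u\|=o(1)$. Outside events of total probability at most $N^{-3}$, Proposition 2 puts $u$ in $\mathcal U_0$, Lemmas 4 and 6 exclude $\mathcal U_1$, and Lemma 4 excludes $\mathcal U_2$. Hence $\operatorname{dist}(u,\mathcal A)<\delta$. □

### A.4 Proofs of Theorems 1 and 2

Let $\lambda_j$ be the distinct positive eigenvalues of $L_K$, with eigenspaces $H_j$ and kernels $z_x^{(j)}$. We work on the closed span of the $H_j$. Let $H=H_k$, and write $\kappa,r$ for the numbers in (1).

Let $D$ act on $H_j$ by $D_j=\lambda_j/|\lambda_j-\lambda_k|$ for $j\ne k$, and on $H$ by $D_k=\kappa$. Then $\|D\|=\kappa$ and $\operatorname{tr}D=r$. Put
$$\psi_x=\sum_jD_j^{1/2}z_x^{(j)},\qquad Y=\frac1m\sum_{i=1}^m\psi_{x_i}\otimes\psi_{x_i}-D.$$
Then $\mathbb EY=0$ and
$$PYP=\kappa\sqrt{N/m}\ \widehat M_m.\tag{17}$$

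For $|t|\le1/2$, put $\lambda(t)=\lambda_k(1-t/\kappa)$. Let $\Theta_t$ act by $t$ on $H$, and by $(\lambda_j-\lambda(t))/|\lambda_j-\lambda_k|$ on the other $H_j$. Since $\lambda_k\le\kappa|\lambda_j-\lambda_k|$, the latter numbers have modulus at least $1/2$ and are $1$-Lipschitz in $t$. Let $W_t$ equal $\Theta_t^{-1}$ on $H^\perp$ and zero on $H$, so that $\|W_t\|\le2$.

**Lemma 7.** *Suppose $\|Y\|\le1/4$. Every sample eigenfunction $f$ attached to $\lambda_k$ satisfies $\|f-Pf\|\le4\|Y\|$. For some $|t|\le1/2$, the vector $u=Pf/\|Pf\|$ satisfies*
$$tu+\sum_{s\ge0}(-1)^sPY(W_tY)^su=0.\tag{18}$$

*Proof.* Let $O=(L_KD^{-1})^{1/2}$, a bounded injective operator. The map $x\mapsto O\psi_x$ is Mercer's feature map, and its sample second moment is $L_K+OYO$. So this operator has the same positive eigenvalues as $L_m$, and an eigenvector $w$ corresponds to $f=L_K^{1/2}w$. For $0\le\alpha\le1$,
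$$L_K+\alpha OYO-\lambda(t)=O(\Theta_t+\alpha Y)O.$$
At $t=\pm1/2$ the right side is injective. So no eigenvalue crosses $\lambda(\pm1/2)$ as $\alpha$ varies, and each eigenvalue attached to $\lambda_k$ has the form $\lambda(t)$.

The vector $F=Ow$ satisfies $(\Theta_t+Y)F=0$ and $f=D^{1/2}F$. The component of this equation in $H^\perp$ gives $F=\sum_{s\ge0}(-W_tY)^sPF$. The component in $H$ then gives (18). Finally,
$$\|f-Pf\|\le\sqrt\kappa\,\|F-PF\|\le4\|Y\|\sqrt\kappa\,\|PF\|=4\|Y\|\,\|Pf\|.\qquad\square$$

*Proof (**of Theorem 1**).* The vectors $\psi_x$ are bounded, so $\|Y\|=O_{\mathbb P}(m^{-1/2})$. By (17) and (18), each $f$ is within $o_{\mathbb P}(1)$ of a unit vector $u\in H$ with $\inf_E\|(\widehat M_m-E)u\|=o_{\mathbb P}(1)$, uniformly in $f$. By the central limit theorem, $\widehat M_m$ converges in law to $M-\xi(1)I/\sqrt N$. A scalar shift does not change almost eigenvectors. Apply Theorem 4 with $\delta/2$. □

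For Theorem 2, we must show that the terms $s\ge1$ in (18) are nearly scalar. In the range (2) they can be much larger than the term $s=0$.

From now on we are on the sphere and (2) holds. Then $\|\psi_x\|^2=r$. Put $\varrho=\sqrt{\kappa r/m}\le m^{-a/2}$. Write $X\prec b$ if, for all $\epsilon,p>0$,
$$\mathbb P(|X|>m^\epsilon b)\le C_{\epsilon,p}\,m^{-p}.$$
All variables below are bounded by powers of $m$, so this is equivalent to the corresponding bounds on all moments. The relation survives maxima over polynomially many variables. By (T2) with $V=rD/m$, we have $\|Y\|\prec\varrho$.

**Lemma 8.** *Fix $s\ge1$ and $|t|\le1/2$, and put $F_s=PY(W_tY)^sP$. Then $\mathbb EF_s$ is a scalar on $H$, and*
$$\|F_s-\mathbb EF_s\|\prec\varrho\,\kappa\sqrt{N/m}.$$

*Proof.* The operator $\mathbb EF_s$ is symmetric and commutes with rotations. Since $\mathcal Y_k$ is irreducible, it is a scalar.

Write $W=W_t$ and $h_l(x)=P(YW)^l\psi_x$, so that $\|h_0(x)\|=\sqrt{\kappa N}$. We claim that for each fixed $l\ge1$,
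$$\|h_l(x)\|\prec\varrho\sqrt{\kappa N},\tag{19}$$
both when $x$ is independent of the sample and when $x$ is a sample point.

Let $(x_i')$ be an independent sample, with associated operator $Y'$. A superscript $i$ means that $x_i$ is replaced by $x_i'$. Telescoping gives
$$h_l(x)-h_l^i(x)=\frac1m\sum_{j<l}\ \sum_{y\in\{x_i,x_i'\}}\pm\,h_j^i(y)\,\big\langle\psi_y,W(YW)^{l-1-j}\psi_x\big\rangle.\tag{20}$$
By induction on $l$, we have $\|h_j^i(y)\|\prec\sqrt{\kappa N}$ in this sum. Moreover,
$$\Big\|\sum_i\sum_{y\in\{x_i,x_i'\}}\psi_y\otimes\psi_y\Big\|=m\|Y+Y'+2D\|\prec m\kappa.\tag{21}$$

For deterministic $x$, it follows that $\sum_i\|h_l(x)-h_l^i(x)\|^2\prec\kappa N\varrho^2$. By rotation invariance, $\mathbb E\|h_l(x)\|^2$ equals its average over $x$, which is
$$\mathbb E\|P(YW)^lD^{1/2}\|_{\rm HS}^2\prec\kappa N\varrho^2.$$
Applying (T3) to the scalar $\|h_l(x)\|$ gives (19) for deterministic $x$, and hence for independent $x$. For $x=x_i$, this case applies to $h_l^i(x_i)$, and (20) bounds the difference by $\prec(r/m)\sqrt{\kappa N}$. This proves the claim.

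Telescoping again,
$$F_s-F_s^i=\frac1m\sum_{l=0}^s\ \sum_{y\in\{x_i,x_i'\}}\pm\,h_l(y)\otimes h_{s-l}^i(y).$$
Therefore
$$\sum_i(F_s-F_s^i)^2\preceq\frac{C_s}{m^2}\sum_{l=0}^s\max_{i,y}\|h_{s-l}^i(y)\|^2\sum_{i,y}h_l(y)\otimes h_l(y).$$
By (21), the last sum has norm $\prec m\kappa\varrho^{2l}$. At least one of $l$ and $s-l$ is positive. So by (19) the whole expression has norm $\prec\varrho^2\kappa^2N/m$. Apply (T3) with large $p$, using $N\le m$. □

Since the spectrum decreases, $r\ge\sum_{j<k}N_j\ge ck^{n-1}$. So (2) implies $m\ge k^{(n-1)(1+a)}$ for large $k$.

**Lemma 9.** *If $m\ge k^{(n-1)(1+a)}$ and $k$ is large, the sample and the white noise can be coupled so that $\|\widehat M_m-M\|\le k^{-c}$ with probability at least $1-k^{-3}$. Here $c=c(n,a)>0$.*

*Proof.* Put $h=k^{-1-a/2}$. Partition the sphere into cells $\Lambda$ of diameter at most $h$ and measure comparable to $h^{n-1}$. Let $B_\Lambda$ be the average of $z_x\otimes z_x$ over $\Lambda$. For $x\in\Lambda$, put $B_x=B_\Lambda$ and $\Delta_x=z_x\otimes z_x-B_x$. Note that $0\preceq B_\Lambda\preceq NI$ and $\sum\mu(\Lambda)B_\Lambda=I$.

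*Discretization.* Let $x$ be uniform, let $x'$ be uniform in the cell of $x$, and put $d=z_x-z_{x'}$. Bernstein's inequality for trigonometric polynomials gives
$$\|d\|^2=2N\big(1-P_k(\langle x,x'\rangle)\big)\le Nk^2h^2.$$
The law of $(x,x')$ is at most a constant times the law of a uniform pair at distance at most $h$. Under the latter law $\mathbb E\,d\otimes d$ is a scalar. So under the former, $\mathbb E\,d\otimes d\preceq Ck^2h^2I$. Hence
$$\int\Delta_x^2\,d\mu\preceq\mathbb E(z_x\otimes d+d\otimes z_{x'})^2\preceq2\,\mathbb E\|d\|^2z_x\otimes z_x+2N\,\mathbb E\,d\otimes d\preceq CNk^{-a}I.$$
Also $\|\Delta_x\|/\sqrt{mN}\le\sqrt{N/m}\le Ck^{-1/2}$. By (T1) and (T2), replacing $z_x\otimes z_x$ by $B_x$ changes each matrix in (3) by at most $k^{-c}$. Here and below, the exceptional probability is smaller than any power of $1/k$.

*Poissonization.* Let $m'$ be an independent Poisson variable with mean $m$, and extend the sample if necessary. We may assume $|m'-m|\le k^{1/4}\sqrt m$. By (T2), the sum of the $B_{x_i}$ with $i$ between $m$ and $m'$ has norm at most $2k^{1/4}\sqrt m+N\log^2k$. After division by $\sqrt{mN}$ this is $O(k^{-1/4})$.

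*Normal approximation.* The cell counts of the first $m'$ points are independent Poisson variables, with means at least $ck^a$. Couple each standardized count monotonically with the standard normal variable $\xi(\mathbf 1_\Lambda)/\sqrt{\mu(\Lambda)}$, and let $\eta_\Lambda$ be the difference. The $\eta_\Lambda$ are independent and centered, with uniformly exponential tails. The $L^1$ Berry–Esseen bound gives $\mathbb E|\eta_\Lambda|\le Ck^{-a/2}$. Interpolating with the fourth moment gives $\mathbb E\eta_\Lambda^2\le Ck^{-a/3}$.

The remaining error is
$$\sum_\Lambda\eta_\Lambda\sqrt{\mu(\Lambda)/N}\,B_\Lambda.$$
Its matrix variance is at most $Ck^{-a/3}I$, and its terms have norm at most $Ck^{-1/2}|\eta_\Lambda|$. Truncate the $\eta_\Lambda$ at $\log^2k$, recenter, and apply (T2). □

*Proof (**of Theorem 2**).* Except with probability $k^{-3}$, we have $\|Y\|\le m^{-a/4}$ and
$$\|F_s-\mathbb EF_s\|\le m^{-a/4}\kappa\sqrt{N/m}$$
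for all $1\le s\le8/a$ and all $t$ in a grid of mesh $1/m$. In (18), the terms with $s>8/a$ contribute $O(1/m)$. Moving $t$ to the grid also costs $O(1/m)$. Divide (18) by $\kappa\sqrt{N/m}\ge m^{-1/2}$ and use (17). For some real $E$ we obtain
$$\|(\widehat M_m-E)u\|\le Cm^{-a/4}.$$
By Lemma 9, $\|(M-E)u\|\le1/\log N$ for large $k$. Proposition 1 and Theorem 4 give $\operatorname{dist}(u,\mathcal A)<\delta/2$. Lemma 7 gives $\|f-Pf\|\le4m^{-a/4}$, and hence $\|f-u\|<\delta/2$. Since $N\ge k$, the total failure probability is at most $3k^{-3}$. □

### A.5 Proof of Theorem 3

Let $g$ be centered Gaussian in $\mathcal Y_k$ with covariance $I/N$. Each $g(x)$ is standard normal, and the correlations are $P_k(\langle x,t\rangle)$. Put
$$b=\min\Big(\frac1{4n},\frac a8\Big),\qquad\tau=\sqrt{b\log k},\qquad\varphi(s)=\operatorname{sign}(s)\,\mathbf 1_{\{|s|>\tau\}}.$$
For large $k$, we have $p:=\mathbb P(|g(x)|>\tau)\ge k^{-b}$. Also $\alpha:=\mathbb E\,g(x)\varphi(g(x))\ge\tau p$.

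Let $\chi=\varphi(g)-\alpha g$. The function $\varphi(s)-\alpha s$ has Gaussian second moment at most $1$, and its Hermite expansion starts at degree three. So $|\mathbb E\chi(x)\chi(t)|\le|P_k(\langle x,t\rangle)|^3$. Applying (5) to $h=z_x/N$ gives
$$\mathbb E\|P\chi\|^2\le N\int P_k(\langle x,t\rangle)^4\,d\mu(t)\le AN^{-1/n}.$$
Hence, with probability at least $1/2$,
$$\|g\|\ge\tfrac12,\qquad\|\varphi(g)\|_1\le10p,\qquad\|P\chi\|\le Ck^{-1/(2n)}.$$

Let $\mathcal A$ be the closure of the set of directions $g/\|g\|$ of such $g$. It is large, so we may apply Theorem 2 with $\delta=1/2$. For every sample eigenfunction $f$ of order $k$, there is then such a $g$ with $\langle f,g\rangle\ge1/4$. Therefore
$$10p\,\|f\|_\infty\ge\langle f,\varphi(g)\rangle=\alpha\langle f,g\rangle+\langle f,P\chi\rangle+\langle f-Pf,\varphi(g)\rangle\ge\frac{\tau p}4-Ck^{-1/(2n)}-4k^{-a/4}.$$
The last two terms are $o(p)$. Thus $\|f\|_\infty\ge\tau/80$ for large $k$. □
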